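# Lower bounds and faster rates for multiplicative deconvolution with an estimated error distribution

Claude

*Autonomous unpublished manuscript*

We study the estimation of the density and the survival function of a positive random variable $X$ from $n$ copies of $Y=X\cdot U$ and $m$ further copies of the error $U$. The loss is the weighted $\mathbb L^2$-distance associated with a Mellin transform $\mathrm M_c$, $c\neq1$. The target lies in a sufficiently large Mellin–Sobolev ellipsoid, $X^{c-1}$ has a bounded moment of order $p>2$, and $U^{c-1}$ has a bounded fourth moment. We show that the oracle rate of Brenner Miguel, Johannes and Siebel is minimax over the errors whose transform $\mathrm M_c$ decays with exponent $\gamma>1/2$. If, in addition, $\log U$ has a bounded density and the transform $\mathrm M_1$ of the error decays sufficiently more slowly, a nonlinear estimator can be polynomially faster. We determine the minimax rate on these subclasses, under one further restriction on the exponents for the survival function. The bounds match up to constants, except for a power of $\log\log m$ in one of three regimes. In the middle regime the rate is not the sum of a term in $n$ and a term in $m$. We also construct super smooth errors for which every spectral cut-off is at best logarithmic although a polynomial rate is attainable.

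## 1 Introduction

Suppose that a strictly positive random variable $X$, with density $f$ and survival function $S^X$, is observed only through $Y=X\cdot U$. The error $U>0$ is independent of $X$ and has an unknown density $f^U$. The data are two independent i.i.d. samples, $Y_1,\dots,Y_n$ and $U_1,\dots,U_m$. We ask how accurately $f$ and $S^X$ can be recovered.

For uniform $U$ this is the multiplicative censoring model of Vardi [1989]. For a general known error, Belomestny and Goldenshluger [2020] estimate $f$ at a point by Mellin inversion. They use the choice of the line of integration to improve the dependence of the risk on that point. Brenner Miguel, Comte and Johannes [2021], Brenner Miguel [2022] and Brenner Miguel and Phandoidaen [2022] study global risks. They invert the transform $\mathrm M_c$ that is an isometry for the loss, and regularise by a spectral cut-off. Their lower bounds require an error of bounded support whose transform has the same polynomial decay on a second line.

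Brenner Miguel, Johannes and Siebel [2024], cited below as [BJS], extend the spectral cut-off to an unknown error. For a density of Mellin–Sobolev regularity $s$ and $|\mathrm M_c[f^U](t)|\asymp|t|^{-\gamma}$ their oracle rate is
$$n^{-\frac{2s}{2s+2\gamma+1}}+m^{-(\frac s\gamma\wedge1)},\tag{1.1}$$
and their data-driven estimator attains it up to a power of $\log m$. In additive deconvolution such a sum is minimax (Neumann [1997], Johannes [2009], Johannes and Schwarz [2013]), and [BJS] suggest that this carries over. Johannes and Siebel [2026] give corresponding upper bounds for linear functionals. We know of no published lower bound in $m$ for the multiplicative model.

We now describe our results for the density. We assume $c\ne1$, $\gamma>1/2$, bounded moments $\mathbb E[X^{p(c-1)}]$ with $p>2$ and $\mathbb E[U^{4(c-1)}]$, and classes of sufficiently large radius. Over all errors with exponent $\gamma$, the rate (1.1) is indeed minimax. However, $\gamma$ does not determine the difficulty of the problem. Suppose also that $\log U$ has a bounded density and that $|\mathrm M_1[f^U](t)|\gtrsim(1+|t|)^{-\beta}$ with $\beta>1/2$. Then the minimax rate is
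$$\min\Big\{n^{-\frac{2s}{2s+2\gamma+1}}+m^{-(\frac s\gamma\wedge1)},\ (n\wedge m)^{-\frac{2s}{\kappa}}\Big\},\qquad\kappa:=\frac{2sp}{p-1}+2\beta+1.\tag{1.2}$$
This holds up to constants unless $2\gamma\ge\kappa$ and $m<n$, where our bounds differ by at most a power of $\log\log m$.

Thus (1.1) can be improved exactly when $\gamma-\beta>s/(p-1)$. This occurs for explicit Bessel-type errors satisfying the assumptions of [BJS]. When $2\gamma<\kappa<2s+2\gamma+1$, the effects of the two samples cannot be separated, in contrast to the additive results just quoted.

The second rate in (1.2) is attained by deconvolving the log-transformed data and thresholding at a level that depends on the location. The estimator uses the parameters of the classes, and we do not address adaptation. Its analysis borrows from Donoho et al. [1996]; see Goldenshluger and Lepski [2014] for the effect of tails on rates in direct density estimation. The lower bounds start from Neumann's device of moving a factor from one transform to the other. We move many factors at once, and compensate them in only one component of the error. Positivity of the alternatives comes from the discrepancy theorem of Spencer [1985].

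Section 2 fixes the setting and bounds the risk of the spectral cut-off from below. Section 3 introduces the new estimator. Section 4 contains the lower bounds and the main result, and Section 5 gives examples. The longer proofs are in the Appendix.

## 2 Model assumptions and background

We first rewrite the model so that $\mathrm M_c$ and $\mathrm M_1$ become restrictions of one Laplace transform. We then introduce the classes and recall the estimator of [BJS].

### The model on the logarithmic scale

Fix $c\ne1$. Let $g$ and $h$ be the densities of $(c-1)\log X$ and $(c-1)\log U$, so that $(c-1)\log Y$ has density $g*h$.

**Notation 2.1.** Write $z=\sigma+\iota t$ and $\mathcal Lu(z):=\int e^{zx}u(x)\,dx$. Then
$$\mathcal Lh(1+\iota t)=\mathrm M_c[f^U]\big(\tfrac{(c-1)t}{2\pi}\big),\qquad \mathcal Lh(\iota t)=\mathrm M_1[f^U]\big(\tfrac{(c-1)t}{2\pi}\big).$$
We call $\sigma=0$ and $\sigma=1$ *the two lines*. Put $M_X(t):=\mathcal Lg(1+\iota t)$, $M_U(t):=\mathcal Lh(1+\iota t)$ and
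$$\widehat{\mathcal L}_Y(z):=\frac1n\sum_{i=1}^nY_i^{(c-1)z},\qquad\widehat{\mathcal L}_U(z):=\frac1m\sum_{j=1}^mU_j^{(c-1)z}.$$
Let $N:=n\wedge m$ and $\langle t\rangle:=(1+t^2)^{1/2}$. The standard normal density is $\phi$, and $\phi_k(x):=k\phi(kx)$. Constants hidden in $\lesssim$ and $\asymp$ may depend on the parameters of the classes and on a fixed reference error, but never on $n$, $m$ or $k$.

We estimate $M_X$ in the norm
$$\|F\|_{(a)}^2:=\int|F(t)|^2\langle t\rangle^{2a}\,dt.$$
By Plancherel's identity, $a=0$ gives a constant multiple of the $\mathbb L^2_+(\mathrm x^{2c-1})$-loss for $f$. For $c>1$, the choice $a=-1$ gives a constant multiple of the $\mathbb L_+^2(\mathrm x^{2c-3})$-loss for $S^X$; see [BJS, Section 2].

### Regularity classes

**Assumption A.I.** Let $s>0$, $a<s$, $p>2$ and $q\ge4$. Set $p':=p/(p-1)$.

This assumption is in force throughout. We consider the following sets of probability densities:
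$$\begin{aligned}
\mathbb G&:=\{g:\ \|M_X\|_{(s)}\le L,\ \mathcal Lg(p)\le L\},\\
\mathbb H^c_\gamma&:=\{h:\ \mathcal Lh(q)\le D,\ D^{-1}\le\langle t\rangle^\gamma|\mathcal Lh(1+\iota t)|\le D\text{ for all }t\},\\
\mathbb H^1_\beta&:=\{h:\ \|h\|_\infty\le D,\ \langle t\rangle^\beta|\mathcal Lh(\iota t)|\ge D^{-1}\text{ for all }t\}.
\end{aligned}$$
The class $\mathbb H^c_\gamma$ expresses the ordinary smoothness condition of [BJS]. For a set $\mathbb H$ of errors the minimax risk is
$$\mathcal R_{n,m}(\mathbb H):=\inf_{\widehat M}\ \sup_{g\in\mathbb G,\,h\in\mathbb H}\mathbb E\|\widehat M-M_X\|_{(a)}^2 .$$
A one-point set $\mathbb H$ corresponds to a known error. With $\kappa=2sp'+2\beta+1$ we define
$$\mathfrak r^{\rm cut}_{n,m}:=n^{-\frac{2(s-a)}{2s+2\gamma+1}}+m^{-(\frac{s-a}\gamma\wedge1)},\qquad\mathfrak r^{\rm thr}_{n,m}:=N^{-\frac{2(s-a)}\kappa}.$$

**Assumption A.II.** Let

i) $\gamma>1/2$ and $2a+2\gamma+1>0$;

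ii) $\beta>1/2$ and $2ap'+2\beta+1>0$.

For the density this means $\beta,\gamma>1/2$. For the survival function it also requires $\beta>p'-1/2$.

### Spectral cut-off estimation

In our parametrisation the estimator of [BJS] is
$$\widehat M^k(t):=\frac{\widehat{\mathcal L}_Y(1+\iota t)}{\widehat{\mathcal L}_U(1+\iota t)}\,\mathbf 1\{|t|\le k,\ N|\widehat{\mathcal L}_U(1+\iota t)|^2\ge1\}.$$
Under Assumption A.II i), the risk bound in [BJS, Section 3.3] states that, uniformly on $\mathbb G\times\mathbb H^c_\gamma$,
$$\mathbb E\|\widehat M^k-M_X\|_{(a)}^2\lesssim\|M_X\mathbf 1_{\{|t|>k\}}\|_{(a)}^2+\frac1n\Big\|\frac{\mathbf 1_{[-k,k]}}{M_U}\Big\|_{(a)}^2+\Big\|\frac{M_X}{(1\vee m|M_U|^2)^{1/2}}\Big\|_{(a)}^2.$$
The choice $k=n^{1/(2s+2\gamma+1)}$ gives
$$\mathcal R_{n,m}(\mathbb H^c_\gamma)\lesssim\mathfrak r^{\rm cut}_{n,m}.\tag{2.1}$$
The next proposition limits what any choice of $k$ can achieve at a fixed error. Its proof is in Section 6.

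**Proposition 2.2 (Lower bound for the spectral cut-off).** Fix $h$ with $\mathcal Lh(4)<\infty$, and let $L$ be sufficiently large. There is $k_0$ such that, whenever $k\ge k_0$ and
$$\sup_{t\in[k,2k]}|M_U(t)|^2\le k^{2s+1}n^{-1}+m^{-1},$$
every deterministic or data-driven cut-off $\hat k$ satisfies
$$\sup_{g\in\mathbb G}\mathbb E\|\widehat M^{\hat k}-M_X\|_{(a)}^2\gtrsim k^{-2(s-a)}.$$

For each $h\in\mathbb H^c_\gamma$ we may take $k\asymp n^{1/(2s+2\gamma+1)}\wedge m^{1/(2\gamma)}$. The maximal risk of every cut-off is therefore at least of order $n^{-2(s-a)/(2s+2\gamma+1)}+m^{-(s-a)/\gamma}$.

## 3 Estimation strategy based on the log-transformed data

In this section nothing is assumed about $M_U$. We estimate $g_k:=g*\phi_k$ on the line $\sigma=0$, apply a threshold, and only then pass to the line $\sigma=1$. The Gaussian smoothing causes no bias, because its transform is divided out at the end.

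**Definition 3.1 (Spatially thresholded estimator).** Let $k\ge1$ satisfy $\varepsilon_k:=(k^{2\beta+1}/N)^{1/2}\le1$. With $\ell(t):=D^{-1}\langle t\rangle^{-\beta}$ put
$$\tilde g_k(x):=\frac1{2\pi}\int e^{-\iota tx-t^2/(2k^2)}\,\frac{\widehat{\mathcal L}_Y(\iota t)}{\widehat{\mathcal L}_U(\iota t)}\,\mathbf 1\{|\widehat{\mathcal L}_U(\iota t)|\ge\ell(t)/2\}\,dt .$$
Set $x_k:=p^{-1}\log(1/\varepsilon_k)$ and $\lambda_k(x):=\varepsilon_ke^{(p-2)(x-x_k)_+}$, and define
$$\hat g_k:=\tilde g_k\mathbf 1\{|\tilde g_k|>2\lambda_k\},\qquad\check M^k(t):=e^{-(1+\iota t)^2/(2k^2)}\,\mathcal L\hat g_k(1+\iota t).$$
Let $K$ be the largest power of two not exceeding $N^{1/\kappa}$. The estimator $\check M$ equals $\check M^1$ on $[-1,1]$, equals $\check M^k$ on $\{k/2<|t|\le k\}$ for $k=2,4,\dots,K$, and vanishes elsewhere.

The function $\hat g_k$ is real, bounded and zero for large $x$, so $\check M^k$ is well defined. The following lemma is proved in Section 7.

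**Lemma 3.2 (Pointwise moments).** For each $r\ge2$, uniformly over all densities $g$ and all $h\in\mathbb H^1_\beta$,
$$\sup_x\mathbb E|\tilde g_k(x)-g_k(x)|^r\lesssim\varepsilon_k^r .$$

**Proposition 3.3 (Risk bound).** Under Assumption A.II ii),
$$\sup_{g\in\mathbb G,\,h\in\mathbb H^1_\beta}\mathbb E\|\check M-M_X\|_{(a)}^2\lesssim\mathfrak r^{\rm thr}_{n,m}.$$

*Proof of Proposition 3.3.* Write $\Delta:=\tilde g_k-g_k$ and $r:=2+3/(p-2)$. Recall that $g_k\ge0$.

If $|\Delta|>\lambda_k$, then $|\hat g_k-g_k|\le3|\Delta|$. If $|\Delta|\le\lambda_k$, a retained value has $g_k>\lambda_k$ and a discarded value has $g_k\le3\lambda_k$. Hence
$$|\hat g_k-g_k|^2\le9\min\{\lambda_k^2,\lambda_kg_k\}+9|\Delta|^r\lambda_k^{2-r}.$$
We use the first entry of the minimum for $x\le x_k$ and the second for $x>x_k$. Lemma 3.2 and $\mathcal Lg_k(p)\le Le^{p^2/2}$ give
$$\mathbb E\int e^{2x}|\hat g_k-g_k|^2dx\lesssim\varepsilon_k^2\int e^{2x-3(x-x_k)_+}dx+\varepsilon_ke^{-(p-2)x_k}\mathcal Lg_k(p)\lesssim\varepsilon_k^{2/p'}.$$
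Since $\mathcal Lg_k(z)=e^{z^2/(2k^2)}\mathcal Lg(z)$, Plancherel's identity yields $\mathbb E\int_{-k}^k|\check M^k-M_X|^2dt\lesssim\varepsilon_k^{2/p'}$. Consequently
$$\mathbb E\|\check M-M_X\|_{(a)}^2\lesssim N^{-1/p'}\sum_{k=1,2,4,\dots,K}k^{2a+(2\beta+1)/p'}+K^{-2(s-a)}.$$
The exponent in the sum is positive and $K^\kappa\asymp N$. Both terms are therefore of order $K^{-2(s-a)}$. $\square$

**Remark 3.4.** A polynomial rate persists for $p=2$, which is the moment condition of Brenner Miguel [2022]. Take instead $\hat g_k:=\tilde g_k\mathbf 1_{(-\infty,y]}$. Since $e^{2x}g_k(x)\lesssim k$, the weighted risk of $\hat g_k$ is at most of order $\varepsilon_k^2e^{2y}+ke^{-2y}$. With $e^{2y}=\sqrt k/\varepsilon_k$ and $k=N^{1/(4s+2\beta+2)}$, the estimator $\check M^k\mathbf 1_{[-k,k]}$ has risk $\lesssim N^{-s/(2s+\beta+1)}$ for $a=0$. We do not claim that this rate is optimal.

## 4 Lower bounds and minimax rates

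We bound the risk from below in small neighbourhoods of fixed errors, whose decay may vary with the line.

### Reference errors

**Definition 4.1.** A density $h$ is of *type $(\alpha,\theta)$*, where $\alpha>1/2$ and $\theta\ge0$, if there are $\sigma_-<0$ and $\sigma_+>p\vee q$ such that $\mathcal Lh(\sigma_\pm)<\infty$,
$$|\mathcal Lh(\sigma+\iota t)|\lesssim\langle t\rangle^{-\alpha-\theta\sigma}\qquad(\sigma_-\le\sigma\le\sigma_+,\ t\in\mathbb R),$$
and the reverse inequality holds on the two lines.

For $\eta\in(0,1)$, the neighbourhood $\mathbb V_\eta(h^\circ)$ of a density $h^\circ$ consists of the densities $h$ with
$$h\le h^\circ+\eta,\qquad\mathcal Lh(q)\le\mathcal Lh^\circ(q)+\eta,\qquad|\mathcal Lh-\mathcal Lh^\circ|\le\eta|\mathcal Lh^\circ|\ \text{ on the two lines}.$$

Informally, the oscillations of frequency $k$ of an error of type $(\alpha,\theta)$ lie near $x=-\theta\log k$.

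**Lemma 4.2 (Bessel errors).** For all $\alpha>1/2$ and $\theta>0$ there is a density $h$ of type $(\alpha,\theta)$ such that $(1+e^{2x})h(x)$ is bounded.

*Proof of Lemma 4.2.* Let $\mathrm J_\nu$ be the Bessel function of the first kind. The Weber–Schafheitlin integral (Watson [1944, §13.41]) and the duplication formula give, for $0<\operatorname{Re}\zeta<2\nu+1$,
$$W(\zeta):=\int_0^\infty v^{-\zeta}\mathrm J_\nu(v)^2dv=\frac{\Gamma(\frac\zeta2)\,\Gamma(\nu+\frac{1-\zeta}2)}{2\sqrt\pi\,\Gamma(\frac{1+\zeta}2)\,\Gamma(\nu+\frac{1+\zeta}2)}.$$
This function has no zeros in the strip. By Stirling's formula, $|W(\zeta)|\asymp\langle\operatorname{Im}\zeta\rangle^{-1/2-\operatorname{Re}\zeta}$ on closed substrips.

Put $\zeta_0:=\alpha-1/2$ and choose $\nu$ with $2\nu+1>\zeta_0+\theta(p\vee q)$. Let $V$ have density $v^{-\zeta_0}\mathrm J_\nu(v)^2/W(\zeta_0)$, and let $h$ be the density of $-\theta\log V$. Then $\mathcal Lh(z)=W(\zeta_0+\theta z)/W(\zeta_0)$, so $h$ is of type $(\alpha,\theta)$. Boundedness follows from $\mathrm J_\nu(v)^2\lesssim v^{2\nu}\wedge v^{-1}$. $\square$

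### Local lower bounds

The key argument is the following proposition, proved in Section 8. It hides a perturbation of $g$ carried by $J$ frequency bands in $[k,2k]$ and located near $x=\tau\log k$. The effect of this perturbation through one component $h_1$ of the error is too small to be detected. Its effect through the other component $h_2$ is cancelled by changing $h_2$.

**Proposition 4.3 (Key argument).** Let $h^\circ=wh_1+(1-w)h_2$, where $w\in[0,1]$, $h_i$ is of type $(\alpha_i,\theta_i)$, and $|\mathcal Lh_2|\lesssim|\mathcal Lh^\circ|$ on the two lines. There are constants $d_0,R,L_0$ such that the following holds for all $L\ge L_0$, $\eta\in(0,1)$, $C_0\ge1$ and $k\ge k_0(\eta,C_0)$.

Take an integer $J\in[12,k/d_0]$ and $\tau\in[-s,s/(p-1)]$. Define $S$ by $e^S=k^{s+\tau}\sqrt J$, and consider the conditions
$$\begin{aligned}
&\text{(Y)}&&\tau\le\theta_1,&&n\le C_0k^{2\alpha_1}e^{2S};\\
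&\text{(U)}&&e^S\le5k^{\theta_2},&&m\le C_0k^{2\alpha_2}e^{2S};\\
&\text{(Q)}&&e^Sk^\tau\le k^{\theta_2},&&n\le C_0k^{2\alpha_2}e^{4S}.
\end{aligned}$$
Suppose that one of the following holds:

i) $w=1$ and (Y);

ii) $w=0$, (U) and $k/J\ge4R\log\log k$;

iii) (Y), (U) and (Q).

Then $\mathcal R_{n,m}(\mathbb V_\eta(h^\circ))\gtrsim k^{-2(s-a)}$, uniformly in $J$ and $\tau$. In case i) the same bound holds for $\mathcal R_{n,m}(\{h^\circ\})$.

In what follows, $\tau_*:=s/(p-1)$, so that $s+\tau_*=sp'$. We also write $\tilde m:=m\log\log(m+15)$.

**Theorem 4.4 (Local lower bound).** Let $\gamma\ge\beta>1/2$, let $h^\circ$ be of type $(\beta,\gamma-\beta)$, and let $L$ be sufficiently large. For every $\eta\in(0,1)$ and all $n,m$,
$$\mathcal R_{n,m}(\{h^\circ\})\gtrsim n^{-\frac{2(s-a)}{\kappa\wedge(2s+2\gamma+1)}},\tag{4.1}$$
$$\mathcal R_{n,m}(\mathbb V_\eta(h^\circ))\gtrsim\begin{cases}m^{-(\frac{s-a}\gamma\wedge1)}&\text{if }2\gamma<\kappa,\\ \tilde m^{-\frac{2(s-a)}\kappa}&\text{if }2\gamma\ge\kappa.\end{cases}\tag{4.2}$$

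*Proof of Theorem 4.4.* Put $\theta:=\gamma-\beta$. We apply Proposition 4.3 with $h_1=h_2=h^\circ$. Each $k$ below is a sufficiently large constant multiple of the stated order.

For (4.1), use case i) with $\tau=\theta\wedge\tau_*$ and $J=\lfloor k/d_0\rfloor$. Then $k^{2\beta}e^{2S}\asymp k^{\kappa\wedge(2s+2\gamma+1)}$, and we choose $k$ so that this is of order $n$.

If $2\gamma<\kappa$, then $\theta<sp'+1/2$. Use case ii) with
$$\tau=(\theta-s)\wedge\tau_*,\qquad J=12\lceil k^{2(\theta-s-\tau)}\rceil.$$
The exponent $2(\theta-s-\tau)$ lies in $[0,1)$, and $k^\theta\le e^S\le5k^\theta$. Thus $k\asymp m^{1/(2\gamma)}$ is admissible, which gives the bound $m^{-(s-a)/\gamma}$. The bound $m^{-1}$ is Lemma 8.3.

If $2\gamma\ge\kappa$, use case ii) with $\tau=\tau_*$ and $J=\lfloor k/(4R\log\log k)\rfloor$. Then $e^S\le k^\theta$ and $k^{2\beta}e^{2S}\asymp k^\kappa/\log\log k$. Thus $k\asymp\tilde m^{1/\kappa}$ is admissible. $\square$

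### Minimax rates

**Theorem 4.5 (Main result).** Let $c\neq1$, let Assumptions A.I and A.II hold, and let $L$ and $D$ be sufficiently large. Then, for all $n,m$,
$$\mathcal R_{n,m}(\mathbb H^c_\gamma)\asymp\mathfrak r^{\rm cut}_{n,m}.$$
For $\mathbb H:=\mathbb H^c_\gamma\cap\mathbb H^1_\beta$ we have
$$\mathcal R_{n,m}(\mathbb H)\asymp\mathfrak r^{\rm cut}_{n,m}\wedge\mathfrak r^{\rm thr}_{n,m}\qquad\text{if }2\gamma<\kappa,$$
$$(n\wedge\tilde m)^{-\frac{2(s-a)}\kappa}\lesssim\mathcal R_{n,m}(\mathbb H)\lesssim(n\wedge m)^{-\frac{2(s-a)}\kappa}\qquad\text{if }2\gamma\ge\kappa.$$

*Proof of Theorem 4.5.* The upper bounds are (2.1) and Proposition 3.3. If $\gamma>\beta$, Lemma 4.2 provides a bounded $h^\circ$ of type $(\beta,\gamma-\beta)$. For large $D$ we have $\mathbb V_{1/2}(h^\circ)\subset\mathbb H$, so (4.1) and (4.2) apply to $\mathbb H$. We distinguish three regimes.

*First regime: $\gamma-\beta\le\tau_*$, that is, $\kappa\ge2s+2\gamma+1$.* Decreasing $\beta$ shrinks $\mathbb H$, and Theorem 4.4 does not use Assumption A.II. We may therefore assume $0<\gamma-\beta\le\tau_*$ and $\beta>1/2$. Then (4.1) and (4.2) give the lower bound $\mathfrak r^{\rm cut}_{n,m}$. This also proves the claim for $\mathbb H^c_\gamma$.

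*Second regime: $2\gamma<\kappa<2s+2\gamma+1$.* We have
$$\mathfrak r^{\rm cut}_{n,m}\wedge\mathfrak r^{\rm thr}_{n,m}\le n^{-\frac{2(s-a)}\kappa}+m^{-(\frac{s-a}\gamma\wedge1)}+\Big(n^{-\frac{2(s-a)}{2s+2\gamma+1}}\wedge m^{-\frac{2(s-a)}\kappa}\Big).\tag{4.3}$$
The first two terms are covered by (4.1) and (4.2). For the third we use a different reference error.

Lemma 4.2 gives bounded densities $h_1$ of type $(\gamma-\tau_*,\tau_*)$ and $h_2$ of type $(\beta,\theta_2)$, where $\theta_2:=\tau_*+sp'+1/2$. In this regime $\gamma-\tau_*>\beta$ and $\beta+\theta_2>\gamma$. Choose $w>0$ so small that
$$w|\mathcal Lh_1|\le\tfrac12(1-w)|\mathcal Lh_2|\quad\text{on }\sigma=0.$$
Next translate $h_2$ to the left by a constant so large that
$$(1-w)|\mathcal Lh_2|\le\tfrac12w|\mathcal Lh_1|\quad\text{on }\sigma=1.$$
The translation changes neither the type of $h_2$ nor the modulus of its transform on $\sigma=0$. For $h^\circ:=wh_1+(1-w)h_2$ we obtain
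$$|\mathcal Lh^\circ(\iota t)|\asymp\langle t\rangle^{-\beta},\qquad|\mathcal Lh^\circ(1+\iota t)|\asymp\langle t\rangle^{-\gamma}.$$
Hence $h^\circ$ satisfies the hypothesis of Proposition 4.3, and $\mathbb V_{1/2}(h^\circ)\subset\mathbb H$ for large $D$.

Take $\tau=\tau_*$ and $J=\lfloor k/d_0\rfloor$. Then $e^Sk^\tau\le k^{\theta_2}$, and
$$k^{2\alpha_1}e^{2S}\asymp k^{2s+2\gamma+1},\qquad k^{2\alpha_2}e^{2S}\asymp k^\kappa,\qquad k^{2\alpha_2}e^{4S}\asymp k^{\kappa+2sp'+1}\ge k^{2s+2\gamma+1}.$$
So case iii) applies with $k\asymp n^{1/(2s+2\gamma+1)}\vee m^{1/\kappa}$, and it yields the third term in (4.3).

*Third regime: $2\gamma\ge\kappa$.* The claim is the combination of (4.1) and (4.2). $\square$

Table 1 summarises the result.

| Difference of the exponents | Minimax risk over $\mathbb H^c_\gamma\cap\mathbb H^1_\beta$ |
|---|---|
| $\gamma-\beta\le\frac s{p-1}$ | $\mathfrak r^{\rm cut}_{n,m}$ |
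| $\frac s{p-1}<\gamma-\beta<sp'+\frac12$ | $\mathfrak r^{\rm cut}_{n,m}\wedge\mathfrak r^{\rm thr}_{n,m}$ |
| $\gamma-\beta\ge sp'+\frac12$ | $\mathfrak r^{\rm thr}_{n,m}$, up to $(\log\log m)^{2(s-a)/\kappa}$ if $m<n$ |

*Table 1*

**Remark 4.6.** In the second regime there are no nonnegative sequences with $\mathcal R_{n,m}(\mathbb H)\asymp u_n+v_m$. Indeed, letting one sample size tend to infinity would give
$$u_n\lesssim n^{-2(s-a)/\kappa},\qquad v_m\lesssim m^{-((s-a)/\gamma\wedge1)}.$$
For $n\asymp m^{(2s+2\gamma+1)/\kappa}$, however, the minimax risk is of order $m^{-2(s-a)/\kappa}$. This is polynomially larger than both bounds, because $2\gamma<\kappa<2s+2\gamma+1$ and, by Assumption A.II ii), $2(s-a)<\kappa$.

We do not know whether the iterated logarithm in the third regime can be removed.

## 5 Examples

### Pareto and uniform errors

The simulations in [BJS] use $f^U(u)=u^{-2}\mathbf 1_{[1,\infty)}(u)$ and $c=1/2$. Then $\mathcal Lh(z)=(1+z/2)^{-1}$, which is of type $(1,0)$. The same $h$ arises for the uniform error and $c=3/2$, which corresponds to the unweighted loss for $S^X$.

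By Theorem 4.4, the rate $\mathfrak r^{\rm cut}_{n,m}$ with $\gamma=1$ cannot be improved on any neighbourhood $\mathbb V_\eta$ of these errors, however large $p$ is.

### A Bessel error

Take $c=1/2$ and $a=0$, so that the loss is the unweighted $\mathbb L^2$-loss for $f$. Let
$$f^U(u)=10\,\mathrm J_5(u)^2/u,\qquad u>0,$$
and let $p=q=16$, the moment order required for the data-driven estimator of [BJS]. By the proof of Lemma 4.2, this error has $\beta=3/2$ and $\gamma=2$.

For $s=1$ we get $\kappa=92/15$. If $m\ge n$, every spectral cut-off has maximal risk at least of order $n^{-2/7}$, whereas $\check M$ attains $n^{-15/46}$. By (4.1), the latter rate is optimal even if the error is known.

Table 2 gives the minimax risk over $\mathbb H^c_2\cap\mathbb H^1_{3/2}$. As $n$ grows with $m$ fixed, the risk decreases, stalls, and then decreases again before reaching its limit.

| $n\le m$ | $m\le n\le m^{105/92}$ | $m^{105/92}\le n\le m^{7/4}$ | $n\ge m^{7/4}$ |
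|---|---|---|---|
| $n^{-15/46}$ | $m^{-15/46}$ | $n^{-2/7}$ | $m^{-1/2}$ |

*Table 2*

### Super smooth errors

For exponentially decaying $M_U$, [BJS] obtain logarithmic rates. The next proposition, proved in Section 9, shows that such decay does not force a logarithmic minimax risk.

**Proposition 5.1.** Let $\rho>0$ and $\beta>6\rho+1$. There is a density $h$ with $\mathcal Lh(q)<\infty$ and $(1+e^{2x})h(x)$ bounded such that, for some $C$ and all $t$,
$$C^{-1}e^{-C|t|^{2\rho}}\le|\mathcal Lh(1+\iota t)|\le Ce^{-|t|^{2\rho}/C},\qquad|\mathcal Lh(\iota t)|\asymp\langle t\rangle^{-\beta}.$$

At this error, Proposition 2.2 applies with $k\asymp(\log2N)^{1/(2\rho)}$. Every spectral cut-off therefore has maximal risk at least of order $(\log2N)^{-(s-a)/\rho}$. Under Assumption A.II ii) and for large $D$, Proposition 3.3 gives the polynomial rate $N^{-2(s-a)/\kappa}$ for $\check M$.

# Appendix

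## 6 Proofs of Section 2

*Proof of Proposition 2.2.* Let $\delta:=k^{-s-1/2}$ and $g:=(1-\delta)\phi+\delta\phi_k$. Then $\mathcal Lg(\sigma)\le e^{\sigma^2/2}$ and $\|M_X\|_{(s)}\lesssim1$, so $g\in\mathbb G$ for large $L$. For large $k$ we have $|M_X|\asymp\delta$ on $[k,2k]$.

Fix $t\in[k,2k]$ and evaluate the empirical transforms at $1+\iota t$. Put
$$Z:=\widehat{\mathcal L}_Y-M_X\widehat{\mathcal L}_U,\qquad v^2:=k^{2s+1}n^{-1}+m^{-1}.$$
The estimator equals either $0$ or $\widehat{\mathcal L}_Y/\widehat{\mathcal L}_U$. Its error at $t$ is therefore at least $|M_X|\wedge(|Z|/|\widehat{\mathcal L}_U|)$.

The variable $Z$ is centred, and
$$\mathbb E|Z|^2=\frac{\mathcal Lg(2)\mathcal Lh(2)-|M_XM_U|^2}n+|M_X|^2\,\frac{\mathcal Lh(2)-|M_U|^2}m\asymp\delta^2v^2,$$
because $|M_U|^2\le\mathcal Lh(1)^2<\mathcal Lh(2)$. The fourth moments give $\mathbb E|Z|^4\lesssim\delta^4v^4$. By the Paley–Zygmund inequality, $|Z|\gtrsim\delta v$ with probability at least some constant $c_1>0$.

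By assumption $\mathbb E|\widehat{\mathcal L}_U|^2\lesssim v^2$. Markov's inequality gives $|\widehat{\mathcal L}_U|\lesssim v$ outside an event of probability $c_1/2$. The mean squared error at $t$ is thus at least of order $\delta^2$. Integration over $[k,2k]$ gives $k^{2a+1}\delta^2=k^{-2(s-a)}$. $\square$

## 7 Proofs of Section 3

*Proof of Lemma 3.2.* We use Rosenthal's inequality (Petrov [1995, Theorem 2.9]): for independent centred $V_i$ and $r\ge2$,
$$\mathbb E\Big|\sum V_i\Big|^r\le C_r\Big\{\Big(\sum\mathbb E|V_i|^2\Big)^{r/2}+\sum\mathbb E|V_i|^r\Big\}.$$
Evaluate all transforms at $\iota t$, and put
$$\Delta_U:=\widehat{\mathcal L}_U-\mathcal Lh,\qquad Z:=(\widehat{\mathcal L}_Y-\mathcal Lg\,\mathcal Lh)-\mathcal Lg\,\Delta_U.$$
Then
$$\frac{\widehat{\mathcal L}_Y}{\widehat{\mathcal L}_U}\mathbf 1\{|\widehat{\mathcal L}_U|\ge\ell/2\}-\mathcal Lg=\frac Z{\mathcal Lh}+\Xi,\qquad|\Xi|\le\frac{2|Z||\Delta_U|+4|\Delta_U|^2}{\ell^2}.$$
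Indeed, on the event in the indicator, $\Xi=-Z\Delta_U/(\mathcal Lh\,\widehat{\mathcal L}_U)$. On its complement, $\Xi=-\mathcal Lg-Z/\mathcal Lh$ and $2|\Delta_U|/\ell\ge1$.

The $\mathbb L^{2r}$-norms of $Z$ and $\Delta_U$ are $\lesssim N^{-1/2}$. By Minkowski's inequality, the contribution of $\Xi$ to $\tilde g_k(x)-g_k(x)$ has $\mathbb L^r$-norm at most of order
$$N^{-1}\int e^{-t^2/(2k^2)}\langle t\rangle^{2\beta}dt\lesssim\varepsilon_k^2\le\varepsilon_k.$$

The contribution of $Z/\mathcal Lh$ is the difference of the centred sample means of $K_1((c-1)\log Y_i-x)$ and $K_2((c-1)\log U_j-x)$. Here
$$K_1(y):=\frac1{2\pi}\int\frac{e^{\iota ty-t^2/(2k^2)}}{\mathcal Lh(\iota t)}\,dt,$$
and $K_2$ has the additional factor $\mathcal Lg(\iota t)$ in the integrand. Both kernels satisfy $\|K_i\|_2^2\lesssim k^{2\beta+1}$ and $\|K_i\|_\infty\lesssim k^{\beta+1}$.

The densities $h$ and $g*h$ are bounded by $D$. By Rosenthal's inequality, the $r$-th moment of each centred mean is at most of order $\varepsilon_k^r+\varepsilon_k^2(k^{\beta+1}/N)^{r-2}$. Finally, $k^{\beta+1}/N=\varepsilon_k(k/N)^{1/2}\le\varepsilon_k$. $\square$

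## 8 Proofs of Section 4

Choose $\sigma_\pm$ in Definition 4.1 common to $h_1$ and $h_2$. Set
$$R:=1+(|\sigma_-|\vee\sigma_+),\qquad b(x):=e^{-\sigma_-x}\wedge e^{-\sigma_+x},\qquad B:=\frac{b*\phi}{\int b},\qquad B_v:=B(\cdot-v).$$
The function $\log b$ is Lipschitz with constant $R-1$. It follows that
$$B\asymp b,\qquad b*e^{-R|\cdot|}\lesssim b,\qquad|\mathcal LB_v(\sigma+\iota t)|\lesssim e^{\sigma v-t^2/2}\quad(0\le\sigma\le p\vee q).\tag{8.1}$$

**Lemma 8.1 (Localisation).** Let $u$ be real with $\int e^{\sigma_\pm x}|u(x)|\,dx<\infty$. If $|\mathcal Lu(\sigma_\pm+\iota t)|\le e^{\sigma_\pm v}G(t)$, then
$$|u|\lesssim\|G\|_1B_v\quad\text{a.e.},\qquad\int u^2/B_v\lesssim\|G\|_2^2.$$

*Proof of Lemma 8.1.* By translation we may take $v=0$. The first bound is Fourier inversion on the lines $\sigma_\pm$. The second follows from Plancherel's identity and $1/b(x)\le e^{2\sigma_-x}+e^{2\sigma_+x}$. $\square$

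We use the following theorem of Spencer [1985]. There is a universal constant $C_S$ such that every $l\times l$ matrix $\mathbf A$ with entries in $[-1,1]$ admits $\omega\in\{\pm1\}^l$ with $\|\mathbf A\omega\|_\infty\le C_S\sqrt l$. Spencer also shows that polynomials of Rudin–Shapiro type are exponentially numerous. We include a short derivation of the version we need.

**Lemma 8.2 (Sign vectors).** Let $J\ge12$ and $I:=\{J+1,\dots,2J\}$. There is $\Omega\subset\{\pm1\}^I$ with $\log|\Omega|\ge J/4$ whose elements differ pairwise in at least $J/100$ coordinates and satisfy
$$\sup_x\Big|\sum_{j\in I}\omega_j\cos(jx)\Big|\le16C_S\sqrt J.\tag{8.2}$$

*Proof of Lemma 8.2.* By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $2J$ is at most twice its maximal modulus on $16J$ equidistant points. Apply Spencer's theorem with $l=16J$, after adding zero columns. It gives, for each $I'\subset I$, signs on $I'$ whose cosine sum is bounded by $8C_S\sqrt J$.

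Join the signs on $I'$ with those on $I\setminus I'$, once as they are and once with the latter reversed. This gives an ordered pair of vectors satisfying (8.2), and the pair determines $I'$. Hence at least $2^{J/2}$ vectors satisfy (8.2).

A Hamming ball of radius $J/100$ has at most $e^{0.06J}$ points. A maximal separated subset therefore has at least $e^{J/4}$ elements. $\square$

*Proof of Proposition 4.3.* Put $d:=k/J\ge d_0$, and note that $0\le S\lesssim\log k$. We choose $d_0\ge4$ large, then $\lambda\in(0,1/2]$ small, then $\epsilon>0$ small, and finally $k_0$ large. Hidden constants do not depend on $k,J,\tau,\omega,\lambda,\epsilon$ or $C_0$. We write $\delta_k$ for quantities that are $O(k^{-r})$ for every $r$, uniformly in $J,\tau,\omega$.

**Step 1: the multipliers.** Define
$$\Psi(z):=e^{-\cos(z/R)}\,\frac{\sinh(\pi z/d)}{\pi z/d},\qquad\varpi(t):=\exp\big(-\tfrac12\cosh(t/R)\big).$$
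The second factor of $\Psi$ is the transform of the uniform law on $[-\pi/d,\pi/d]$. Since $\cos1>1/2$, we have $|\Psi(\sigma+\iota t)|\lesssim\varpi(t)$ for $|\sigma|\le R$. Shifting the contour of inversion shows that $\Psi=\mathcal L\psi$ for a real function $\psi$ with $|\psi(x)|\lesssim e^{-R|x|}$.

For $j\in I$ and $\omega\in\{\pm1\}^I$ put
$$\Phi_j(z):=\epsilon e^{S(z-1)}\{\Psi(z-\iota jd)+\Psi(z+\iota jd)\},\qquad\Phi_\omega:=\sum_{j\in I}\omega_j\Phi_j.$$
Then $\Phi_j(0)=0$, and $\Phi_\omega$ is the transform of
$$\xi^0_\omega(x):=2\epsilon e^{-S}\psi(x-S)\sum_{j\in I}\omega_j\cos\big(jd(x-S)\big).$$
We define
$$P_\omega:=1+\Phi_\omega\ \text{ in cases i) and iii)},\qquad P_\omega:=\prod_{j\in I}(1+\omega_j\Phi_j)\ \text{ in case ii)}.$$

In all cases, for $|\sigma|\le R$,
$$|P_\omega-1-\Phi_\omega|\le\delta_k\sum_{j\in I}|\Phi_j|.\tag{8.3}$$
To see this in case ii), let $j_*\in I$ be nearest to $|t|/d$. Since $d\ge4R\log\log k$,
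$$\nu:=\sum_{j\ne j_*}|\Phi_j|\lesssim e^{SR}\varpi(d/2)\le e^{SR-(\log k)^2/4}=\delta_k.$$
The left side of (8.3) is at most $(1+|\Phi_{j_*}|)e^\nu-1-|\Phi_{j_*}|-\nu$, which is at most $2\nu(|\Phi_{j_*}|+\nu)$.

Let $E(t):=\sum_{j\in I}(e^{-|t-jd|}+e^{-|t+jd|})$. Then $E\lesssim1$ and $\|E\|_1+\|E\|_2^2\lesssim J$. As $jd\in[k,2k]$, we have $\langle t\rangle^{-r}\lesssim k^{-r}\langle t\mp jd\rangle^{|r|}$ for each fixed real $r$. Together with (8.3) this gives
$$\langle t\rangle^{-r}\Big(|P_\omega-1|+\sum_{j\in I}|\Phi_j|\Big)(\sigma+\iota t)\lesssim\epsilon k^{-r}e^{S(\sigma-1)}E(t),\qquad|\sigma|\le R.\tag{8.4}$$
Thus $P_\omega-1=\mathcal L\xi_\omega$ for a real function $\xi_\omega$ with integral zero and $\xi_\omega(x)=O(e^{-R|x|})$. Moreover, $|P_\omega-1|\lesssim\epsilon$ on the two lines.

Finally, $\int e^{-t^2/2}E(t)\,dt\lesssim Je^{-k}$. Inversion on $\sigma=\pm R$ therefore bounds both $|\phi*\xi_\omega|$ and $|\phi*\xi_\omega*\xi_\omega|$ by $\delta_ke^{-R|x|}$. By (8.1), for every $v$,
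$$|B_v*\xi_\omega|+|B_v*\xi_\omega*\xi_\omega|\le\delta_kB_v.\tag{8.5}$$

**Step 2: the target densities.** Put
$$T:=S-\tau\log k,\qquad\mu:=e^{-S}\sqrt J=k^{-s-\tau}\le1,$$
so that $e^T=k^s\sqrt J$. Let $F(x):=\sum_{|j|<4J}(1-\frac{|j|}{4J})e^{\iota jdx}\ge0$ be the rescaled Fejér kernel. We have $\int\phi F\in[1,2]$. The density $A(x):=(\phi F)(x+T)/\int\phi F$ has the transform
$$\mathcal LA(z)=\frac{e^{-Tz}}{\int\phi F}\sum_{|j|<4J}\Big(1-\frac{|j|}{4J}\Big)e^{(z+\iota jd)^2/2}.\tag{8.6}$$
Hence
$$|\mathcal LA(\sigma+\iota t)|\lesssim e^{-T\sigma}\quad(|\sigma|\le R),\qquad\|\mathcal LA(1+\iota\,\cdot)\|_{(s)}^2\lesssim e^{-2T}Jk^{2s}=1.\tag{8.7}$$

Set $v_0:=\tau\log k$, $v_1:=0\wedge\big((\tau-\theta_1)\log k\big)$ and $v_2:=0\wedge\big(S+(\tau-\theta_2)\log k\big)$. For $\omega\in\Omega$ define
$$g_0:=\tfrac14\big(A+\mu B_{v_0}+B_{v_1}+B_{v_2}+(1-\mu)B\big),\qquad g_\omega:=g_0+g_0*\xi_\omega.$$
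The function $g_0$ is a density. We have $\mu e^{v_0}=k^{-s}\le1$ and $\mu e^{pv_0}=k^{(p-1)\tau-s}\le1$. So (8.1) and (8.7) show that $\mathcal Lg_0(p)$ and $\|\mathcal Lg_0(1+\iota\,\cdot)\|_{(s)}$ are bounded by constants.

By (8.2), $|\xi^0_\omega|\lesssim\epsilon\mu\,b(\cdot-S)$. By (8.7),
$$(A*b)(x-S)\le\min_\pm\mathcal LA(\sigma_\pm)e^{-\sigma_\pm(x-S)}\lesssim b(x-v_0).$$
Thus $|A*\xi^0_\omega|\lesssim\epsilon\mu B_{v_0}$. Lemma 8.1 with (8.3), (8.4) and (8.7) gives $|A*(\xi_\omega-\xi^0_\omega)|\le\delta_k\mu B_{v_0}$. The other components of $g_0$ are covered by (8.5).

For small $\epsilon$ and large $k$ it follows that $|g_\omega-g_0|\le g_0/2$. So $g_\omega$ is a density with $\mathcal Lg_\omega=P_\omega\mathcal Lg_0$. Since $|P_\omega|\le2$ on $\sigma=1$, we have $g_\omega\in\mathbb G$ for all $L\ge L_0$, where $L_0$ does not depend on $\eta$ or $C_0$.

**Step 3: separation.** Let $\omega_j\neq\omega_j'$ and $|t-jd|\le1$. For large $d_0$, the term with index $-j$ dominates the sum in (8.6) at $z=1+\iota t$. The translates of $B$ contribute only $\delta_k$ to $\mathcal Lg_0$. Hence $|\mathcal Lg_0(1+\iota t)|\gtrsim e^{-T}$.

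Likewise, $|\Psi(1+\iota(t-jd))|$ is bounded away from zero. The remaining translates of $\Psi$ sum to $O(\sum_{l\ge1}\varpi(ld-1))$, which is small for large $d_0$. With (8.3) we get $|P_\omega-P_{\omega'}|(1+\iota t)\gtrsim\epsilon$.

For distinct $\omega,\omega'\in\Omega$ there are at least $J/100$ such intervals, and they are disjoint. Therefore
$$\|(\mathcal Lg_\omega-\mathcal Lg_{\omega'})(1+\iota\,\cdot)\|_{(a)}^2\gtrsim\epsilon^2k^{2a}Je^{-2T}=\epsilon^2k^{-2(s-a)}.\tag{8.8}$$

**Step 4: the error densities.** In case i) put $h_\omega:=h_0:=h^\circ$. In cases ii) and iii), condition (U) gives $u:=S-\theta_2\log k\le\log5$, and we put
$$\bar h:=(1-\lambda)h_2+\lambda B_u,\qquad h_0:=wh_1+(1-w)\bar h,\qquad h_\omega:=h_0+(1-w)\,\bar h*\xi_{-\omega}.$$
By (8.4), for $\sigma=\sigma_\pm$,
$$|\mathcal L(h_2*\xi_{-\omega})(\sigma+\iota t)|\lesssim\epsilon k^{-\alpha_2}e^{-S}e^{\sigma u}E(t).$$
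Note that $e^{-S}J\le\sqrt J\le k^{\alpha_2}$. Lemma 8.1 and (U) now yield
$$|h_2*\xi_{-\omega}|\lesssim\epsilon B_u,\qquad\int\frac{(h_2*\xi_{-\omega})^2}{B_u}\lesssim\frac{C_0\epsilon^2J}m.\tag{8.9}$$

If $\epsilon/\lambda$ is small and $k$ is large, (8.5) and (8.9) give $|\bar h*\xi_{-\omega}|\le\lambda B_u$. So $h_\omega$ is a density with $h_\omega\le h^\circ+2\lambda B_u$. On the two lines,
$$|\mathcal Lh_\omega-\mathcal Lh^\circ|\lesssim(\lambda+\epsilon)\big(|\mathcal Lh_2|+e^{-t^2/2}\big)\lesssim(\lambda+\epsilon)|\mathcal Lh^\circ|.$$
Since $u\le\log5$, both $B_u$ and $\mathcal LB_u(q)$ are bounded. Hence $h_\omega\in\mathbb V_\eta(h^\circ)$ for small $\lambda$.

As $h_0\ge(1-w)\lambda B_u$ and $m$ is bounded by a power of $k$, (8.5) and (8.9) also give
$$m\,\chi^2(h_\omega,h_0)\lesssim C_0\epsilon^2J/\lambda+\delta_k.\tag{8.10}$$

**Step 5: the contaminated sample.** In case ii),
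$$\mathcal L(g_\omega*h_\omega)=\mathcal Lg_0\,\mathcal L\bar h\prod_{j\in I}(1-\Phi_j^2).$$
So the law of $Y$ does not depend on $\omega$.

In cases i) and iii) we have $\xi_{-\omega}=-\xi_\omega$, and therefore
$$g_\omega*h_\omega-g_0*h_0=w\,g_0*h_1*\xi_\omega-(1-w)\,g_0*\bar h*\xi_\omega*\xi_\omega,$$
where the last term is absent in case i). Expand $g_0$ and $\bar h$ into their components. By (8.5), each term containing a translate of $B$ is bounded in modulus by $\delta_k\,g_0*h_0$.

What remains are bounded multiples of $A*h_1*\xi_\omega$ and, in case iii), of $A*h_2*\xi_\omega*\xi_\omega$. By (8.4), (8.7) and the first parts of (Y) and (Q), their transforms on $\sigma=\sigma_\pm$ are bounded by constant multiples of
$$\epsilon k^{-\alpha_1}e^{-S}e^{\sigma v_1}E(t)\qquad\text{and}\qquad\epsilon^2k^{-\alpha_2}e^{-2S}e^{\sigma v_2}E(t),$$
respectively. Moreover, $g_0*h_0\ge\frac18B_{v_i}*h^\circ\gtrsim B_{v_i}$ for $i=1,2$. Lemma 8.1 and the second parts of (Y) and (Q) give
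$$n\,\chi^2(g_\omega*h_\omega,\ g_0*h_0)\lesssim C_0\epsilon^2J+\delta_k.\tag{8.11}$$

**Step 6: conclusion.** Let $\mathbb P_\omega$ be the law of the two log-transformed samples under $(g_\omega,h_\omega)$. Let $\mathbb Q$ be the product law in which the error sample has density $h_0$ and the contaminated sample has density $g_0*h_0$. In case ii) we use the common density $g_\omega*h_\omega$ for the contaminated sample instead.

The Kullback–Leibler divergence is additive over independent observations and is bounded by $\chi^2$. For small $\epsilon$ and large $k$, (8.10) and (8.11) therefore give $\mathrm{KL}(\mathbb P_\omega,\mathbb Q)\le J/16$. By Fano's inequality, every test $\hat\omega$ satisfies
$$\max_{\omega\in\Omega}\mathbb P_\omega(\hat\omega\ne\omega)\ge1-\frac{J/16+\log2}{J/4}\ge\frac12.$$
Applying this to the hypothesis nearest to a given estimator and using (8.8) proves the claim. $\square$

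**Lemma 8.3 (Parametric term).** Under the assumptions of Theorem 4.4, $\mathcal R_{n,m}(\mathbb V_\eta(h^\circ))\gtrsim m^{-1}$.

*Proof of Lemma 8.3.* Let $\xi:=-\phi'$, so that $\mathcal L\xi(z)=ze^{z^2/2}$. Put $\bar h:=(1-\lambda)h^\circ+\lambda B$ and
$$g_\pm:=B\pm\epsilon m^{-1/2}B*\xi,\qquad h_\pm:=\bar h\mp\epsilon m^{-1/2}\,\bar h*\xi.$$
We have $|B*\xi|\lesssim B$ by (8.1), and $|h^\circ*\xi|\lesssim B$ by Lemma 8.1. As in Steps 2 and 4, $g_\pm\in\mathbb G$ and $h_\pm\in\mathbb V_\eta(h^\circ)$ when $\lambda$ and $\epsilon/\lambda$ are small.

Furthermore, $g_+*h_+=g_-*h_-$ and $m\chi^2(h_\pm,\bar h)\lesssim\epsilon^2/\lambda$. For small $\epsilon$, Pinsker's inequality shows that the two laws of the data are at total variation distance at most $1/2$. The squared distance between the two targets is a positive multiple of $\epsilon^2/m$. Le Cam's two-point bound completes the proof. $\square$

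## 9 Proofs of Section 5

*Proof of Proposition 5.1.* Here let $\sigma_+:=q+1$ and $R:=q+2$. On $0\le\sigma\le\sigma_+$ we have $\operatorname{Re}(R^2-z^2)>0$. Using principal branches, define
$$\Lambda(z):=z(R^2-z^2)^\rho,\qquad\Theta(z):=(R^2-z^2)^{-\beta/2}e^{-\Lambda(z)}.$$
We have $\operatorname{Re}\Lambda(\iota t)=0$. Also, $\Lambda'(\sigma+\iota t)=(1+2\rho+o(1))|t|^{2\rho}$ as $|t|\to\infty$, uniformly in $\sigma$. Thus
$$\operatorname{Re}\Lambda(\sigma+\iota t)=\sigma(1+2\rho+o(1))|t|^{2\rho}.$$
So $\Theta$ satisfies the asserted bounds on the two lines, and $|\Theta|\lesssim\langle t\rangle^{-\beta}$ on the strip.

Let $\vartheta(x):=(2\pi)^{-1}\int e^{-\iota tx}\Theta(\iota t)\,dt$, a real function. Shifting the contour gives $|\vartheta(x)|\lesssim e^{-\sigma_+x}$. The first three derivatives of $t\mapsto\Theta(\iota t)$ are $O(\langle t\rangle^{6\rho-\beta})$ and hence integrable, so $|\vartheta(x)|\lesssim(1+|x|)^{-3}$. Therefore
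$$|\vartheta|\lesssim b_1,\qquad b_1(x):=(1+|x|)^{-3}\mathbf 1_{\{x<0\}}+e^{-\sigma_+x}\mathbf 1_{\{x\ge0\}},$$
and $\mathcal L\vartheta=\Theta$ on the two lines.

We next add a positive function whose transform is negligible at high frequencies. Let $\psi_0$ be the real function with transform $e^{-\cos(z/R)}$, and put $H:=b_1*\psi_0^2$. Since $\log b_1$ is $\sigma_+$-Lipschitz and $\psi_0^2\lesssim e^{-2R|x|}$, we have $H\asymp b_1$. With $\varpi$ as in Section 8, on the two lines
$$|\mathcal LH(\sigma+\iota t)|\lesssim(\varpi*\varpi)(t)\lesssim\varpi(t/2).$$

For $v\in(0,1)$ and all sufficiently small $\delta>0$, the function $H+\delta\vartheta(\cdot-v)$ is of order $b_1$. Normalise it to a density $h$. This density has the required moment and boundedness properties. On the two lines, $|\mathcal Lh|\asymp|\Theta|$ for large $|t|$.

It remains to choose $(v,\delta)$ so that $\mathcal Lh$ has no zero on the two lines. There is none at $t=0$. Fix $\sigma\in\{0,1\}$ and put $G(t):=-(\mathcal LH/\Theta)(\sigma+\iota t)$. This function is continuously differentiable, because $\int|x|e^{\sigma x}b_1(x)\,dx<\infty$.

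A zero at $t\ne0$ means $\delta e^{v(\sigma+\iota t)}=G(t)$. On each of the countably many open intervals where $tG(t)\ne0$, choose a continuously differentiable argument of $G$. A zero then forces
$$v=\frac{\arg G(t)+2\pi l}t,\qquad\delta=|G(t)|e^{-\sigma v}$$
for some $l\in\mathbb Z$. These equations describe countably many $C^1$-curves, which form a null set in the $(v,\delta)$-plane. Any admissible pair outside this set gives the required density. $\square$

## References

D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 2020.

S. Brenner Miguel. Anisotropic spectral cut-off estimation under multiplicative measurement errors. *J. Multivariate Anal.* 190, 2022.

S. Brenner Miguel, F. Comte and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15, 2021.

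[BJS] S. Brenner Miguel, J. Johannes and M. Siebel. Multiplicative deconvolution under unknown error distribution. *Electron. J. Stat.* 18, 2024. Section numbers refer to arXiv:2308.08423.

S. Brenner Miguel and N. Phandoidaen. Multiplicative deconvolution in survival analysis under dependency. *Statistics* 56, 2022.

D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.* 24, 1996.

A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159, 2014.

J. Johannes. Deconvolution with unknown error distribution. *Ann. Statist.* 37, 2009.

J. Johannes and M. Schwarz. Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli* 19, 2013.

J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516, 2026.

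M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7, 1997.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.

Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* 76, 1989.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
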